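\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Rates of Approximation for a Class of History Dependent Operators with Generalized Play Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies finite dimensional models for superpositions of generalized play kernels with a bounded, nondecreasing, $\alpha$-H\"older ridge function and a square integrable distributed parameter. Such operators describe hysteresis in the functional differential equations of robotics. Dadashi, Bobade and Kurdila stated the rate $2^{-(\alpha+1)j}$ for a quadrature with $4^j$ kernels. We show that the worst case rate of that quadrature in operator norm is only $2^{-(\alpha+1)j/2}$. A different model with $O(4^j)$ states attains $2^{-(\alpha+1)j}$ for all continuous inputs, and $2^{-(2\alpha+3)j}$ for inputs with a prescribed bound on their total variation. In the worst case over ridge functions, both rates are optimal among all models whose states depend continuously on the input. We also find the optimal order for each individual ridge function, and we derive rates for smoother parameters. Over all continuous inputs these rates saturate. For every nonconstant ridge function and every nonzero parameter, a time invariant model with $n$ bounded states and fixed H\"older stability constants has an error of order at least $1/(n\log n)$. The upper bounds yield ultimate error bounds for online estimation and adaptive control.
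\end{abstract}

\section{Introduction}
\label{sec:intro}
Adaptive control of a rigid manipulator rests on equations of motion that are linear in finitely many unknown parameters \cite{shv}. Active materials and unsteady aerodynamic loads do not fit this description, because the forces they exert depend on the past motion. The general theory of such hysteresis can be found in \cite{kp}, \cite{visintin} or \cite{bs}, and controllers for systems that contain it in \cite{ilr}. Dadashi, Bobade and Kurdila \cite{dbk} retain linearity by allowing the unknown parameter to be a function. After feedback linearization, and in the case of one family of kernels, their equations are
\begin{equation}
\dot X(t)=AX(t)+B\bigl(b(X(t))\,(h\,a(X))(t)\circ\mu+u(t)\bigr),
\label{eq:plant}
\end{equation}
where $A$ is Hurwitz, $a$ and $b$ are smooth, $a$ is scalar valued, and
\begin{equation}
(hf)(t)\circ\mu=\iint_\Delta\kappa(s,t,f)\mu(s)\,ds .
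\label{eq:h}
\end{equation}
Here $\Delta$ is a triangle of thresholds, $\mu\in P:=L^2(\Delta)$ is the distributed parameter, and $\kappa$ is a generalized play kernel built from a ridge function $\gamma\in C^\alpha$. Each kernel carries its own state, so an estimator or controller must replace $h$ by a finite model.

The principal approximation result of \cite{dbk}, its Theorem 1, concerns a one point quadrature $h_j$ on $4^j$ triangles. With $\Pi_j$ the projection onto piecewise constants and $\mathcal A_2^\beta$ the associated approximation spaces, it asserts that, uniformly in $f$ and $t$,
\begin{align}
|(h_jf)(t)\circ\mu-(hf)(t)\circ\mu|&\le C2^{-(\alpha+1)j}&&\text{for }\mu\in P,\label{eq:old1}\\
|(h_jf)(t)\circ\Pi_j\mu-(hf)(t)\circ\mu|&\le C2^{-(\alpha+1)j}&&\text{for }\mu\in\mathcal A_2^{\alpha+1}.\label{eq:old2}
\end{align}
The proof includes the area of a triangle once too often. Without that factor the argument gives $2^{-\alpha j}$, which is the rate quoted in Appendix B of \cite{dbk}. We will see that both assertions fail as stated.

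Our aim is to find out which rates can be achieved. Theorem \ref{th:main} analyzes a different model. The table lists the exponent $e$ in its error bound $O(2^{-ej})$ when it is given $O(4^j)$ states.
\begin{center}
\begin{tabular}{lcc}
\hline
&setting of \eqref{eq:old1}&setting of \eqref{eq:old2}\\
\hline
asserted in \cite{dbk}&$\alpha+1$&$\alpha+1$\\
given by the argument of \cite{dbk}&$\alpha$&$\alpha$\\
Theorem \ref{th:main}, all continuous inputs&$\alpha+1$&$\min\{2,\frac32(\alpha+1)\}$\\
Theorem \ref{th:main}, prescribed bound on the variation&$2\alpha+3$&$\frac32(\alpha+1)$\\
\hline
\end{tabular}
\end{center}
In the worst case over ridge functions, each exponent in the last two rows is optimal in a precise sense. Those in the first column cannot be improved by any model with continuous states (Theorem \ref{th:states}). The exponent $\frac32(\alpha+1)$ cannot be improved by any model that uses only $\Pi_j\mu$ (Theorem \ref{th:param}). The exponent $2$ cannot be improved by stable, time invariant models, even when they are designed for a single known $\mu\ne0$ (Theorem \ref{th:sat}).

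Several lines of earlier work are relevant. Convergent approximations of Preisach and Krasnoselskii--Pokrovskii operators appear in \cite{vv} and \cite{bkw}. The description of Preisach memory by a one parameter family of plays, and by the corners of the resulting curve, is classical \cite{krejci}, \cite{bs}. Lemmas \ref{lem:rep} and \ref{lem:corners} adapt that description. Sampling the thresholds of the plays is likewise the usual way to discretize a Prandtl--Ishlinskii operator; see \cite{akm} for related error bounds. More recently, Ortiz and Pedregal \cite{op} found the sharp error $(2N)^{-1}$ for $N$-step encodings of the whole history of a single play, normalized by variation. Frydrych \cite{fry} studied the minimality of the stack of extrema as an exact representation. Neither work treats the error in \eqref{eq:h} as a function of the number of states.

For the lower bounds, the use of the Borsuk--Ulam theorem follows \cite{dhm}, and the use of covering numbers under a stability condition follows \cite{cdpw}. Inputs that repeatedly fill and partly empty a stack occur in lower bounds for streaming algorithms \cite{mmn}, \cite{ckm}. The inputs in Theorem \ref{th:sat} are of a similar kind.

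\section{History Dependent Operators}
\label{sec:history}
\subsection{A Class of History Dependent Operators}
After an affine change of scale we have $\Delta=\{0\le s_1\le s_2\le1\}$. We also use the gap $r=s_2-s_1$ and the center $c=(s_1+s_2)/2$ as coordinates, so that $ds=dr\,dc$ and $\Delta=\{0\le r\le1,\ r/2\le c\le1-r/2\}$. The following hypotheses hold throughout, with $0<\alpha\le1$.
\begin{enumerate}
\item[H1)] The ridge function $\gamma$ is bounded and nondecreasing, and $|\gamma(x)-\gamma(y)|\le L|x-y|^\alpha$ on $\mathbb R$.
\item[H2)] The initial state $\kappa_0:\Delta\to\mathbb R$ is known, is nonincreasing in $s_1$ and in $s_2$, and satisfies $|\kappa_0(s)-\kappa_0(s')|\le L\|s-s'\|_\infty^\alpha$.
\end{enumerate}
Monotonicity of $\gamma$ is part of the definition of a generalized play \cite{visintin}, and it is what orders the two bounding curves. The initial state is not specified in \cite{dbk}. Any constant satisfies (H2).

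A \emph{history} is a continuous function $f:[0,t]\to\mathbb R$ of any duration $t$. Write $[x]_y^z=\min\{z,\max\{y,x\}\}$ for the projection of $x$ onto $[y,z]$. If $f$ is piecewise linear with breakpoints $0=t_0<\dots<t_n=t$, then $\kappa(s,t,f)$ is obtained by projecting $\kappa_0(s)$ successively onto the intervals
\begin{equation}
J_i=[\gamma(f(t_i)-s_2),\,\gamma(f(t_i)-s_1)],\qquad i=0,\dots,n.
\label{eq:J}
\end{equation}
This is the recursion used in \cite{dbk}. For $r\ge0$, the ordinary play $w_r=w_r(t,f)$ is obtained by projecting $f(0)-r/2$ successively onto the intervals $[f(t_i)-r/2,f(t_i)+r/2]$.

Additional breakpoints change neither quantity. Moreover, $[x]_y^z$ is nondecreasing in each argument and is $1$-Lipschitz in the maximum norm of $(x,y,z)$. It follows that $\kappa$ and $w_r$ are uniformly continuous in $f$, and so extend to all histories. It also follows that $\kappa(\cdot,t,f)$ inherits the monotonicity and the H\"older bound in (H2), and that
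\begin{equation}
|w_r-w_{r'}|\le|r-r'|/2 .
\label{eq:lip}
\end{equation}
We identify $(hf)(t)\in P^*$ with $\kappa(\cdot,t,f)\in P$. The norm and inner product of $P$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

\begin{lemma}
\label{lem:rep}
Let $\overline f$ and $\underline f$ be the maximum and minimum of $f$ on $[0,t]$. Then
\begin{equation}
\kappa(s,t,f)=
\begin{cases}
\gamma(w_r-c)&\text{if } r\le\overline f-\underline f,\\[2pt]
[\kappa_0(s)]_{\gamma(\overline f-s_2)}^{\gamma(\underline f-s_1)}&\text{if } r>\overline f-\underline f.
\end{cases}
\label{eq:rep}
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $f$ is piecewise linear, since it is a uniform limit of interpolants with the same extrema. By induction, a composition of projections onto intervals is the projection onto their intersection if this is nonempty, and is constant otherwise. If $r>\overline f-\underline f$, the intervals \eqref{eq:J} intersect in $[\gamma(\overline f-s_2),\gamma(\underline f-s_1)]$, which gives the second case. Otherwise they share at most one point, and the composition is constant. Because $\gamma$ is nondecreasing, this composition maps $\gamma(f(0)-s_2)$ to $\gamma(w_r-c)$. This identifies the constant.
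\end{proof}

For $1\le p<\infty$ and $1\le M\le\infty$, let $\mathcal F_{p,M}$ be the class of histories such that $\sum_i|f(t_i)-f(t_{i-1})|^p\le M^p$ for every partition. The choice $M=\infty$ gives all histories. The choice $p=1$ with a suitable finite $M$ covers the input $a(X)$ in \eqref{eq:plant} on a bounded time interval.

\begin{lemma}
\label{lem:corners}
If $f\in\mathcal F_{p,M}$, $M<\infty$ and $0<\rho<1$, then $r\mapsto w_r$ is piecewise linear on $[\rho,1]$, with at most $(M/\rho)^p$ corners in $(\rho,1)$.
\end{lemma}
\begin{proof}
First consider a piecewise linear interpolant of $f$. We claim that the graph of $r\mapsto w_r$ consists of segments of lines $f(t_i)\pm r/2$, with $i$ decreasing as $r$ increases. This is true at time $t_0$. The step to $t_i$ replaces $w_r$ either by $\max\{w_r,f(t_i)-r/2\}$ for all $r$, or by $\min\{w_r,f(t_i)+r/2\}$ for all $r$. By \eqref{eq:lip}, the new line replaces the graph on an initial interval of gaps. This proves the claim.

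At a corner, two such lines of opposite slopes meet, so that $r=|f(t_i)-f(t_{i'})|$. The time intervals that belong to different corners do not overlap. Hence the sum of $r^p$ over the corners is at most $M^p$, and at most $(M/\rho)^p$ corners exceed $\rho$. Now refine the interpolant and pass to a subsequence along which the corners in $(\rho,1)$ converge. The limit function is affine between the limit positions.
\end{proof}

\subsection{Approximation Spaces $\mathcal A_2^\beta$}
The lines on which $s_1$, $s_2$ or $r$ is a multiple of $\ell=2^{-j}$ cut $\Delta$ into $4^j$ triangles of area $\ell^2/2$, the \emph{cells} of level $j$. On a cell, each of $r$ and $c$ ranges over an interval of length $\ell$. Let $V_j$ be the space of functions that are constant on these cells, and let $\Pi_j$ be the orthogonal projection onto $V_j$, with $\Pi_{-1}=0$. For $\beta\ge0$ the space $\mathcal A_2^\beta$ has the norm
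\[
\|\mu\|_\beta^2=\sum_{k\ge0}2^{2\beta k}\|(\Pi_k-\Pi_{k-1})\mu\|^2 .
\]
Thus $\mathcal A_2^0=P$. By orthogonality,
\begin{equation}
\|\mu-\Pi_j\mu\|\le2^{-\beta j}\|\mu\|_\beta,\qquad\text{and}\qquad
\|\mu\|_\beta\le2^{\beta j}\|\mu\|\quad\text{if }\mu\in V_j.
\label{eq:JB}
\end{equation}
The quadrature $h_j$ of \cite{dbk} replaces $\kappa$ on each cell by its value at one node of that cell. Monotonicity already improves its rate beyond $2^{-\alpha j}$.

\begin{lemma}
\label{lem:quad}
For every history and every choice of nodes,
\[
\|\kappa-\Pi_j\kappa\|\le\|(h_jf)(t)-(hf)(t)\|\le L\,2^{-(\alpha+1)j/2}.
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\Pi_j\kappa$ is the best approximation from $V_j$. Each cell lies in a square $[i\ell,(i+1)\ell]\times[k\ell,(k+1)\ell]$ with $i\le k$. On the part of this square in $\Delta$, the oscillation of $\kappa$ is at most
\[
o_{ik}=\kappa(i\ell,k\ell)-\kappa((i+1)\ell,(k+1)\ell)\le L\ell^\alpha .
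\]
Along each of the $1/\ell$ diagonals $k-i=\text{const}$, the numbers $o_{ik}$ telescope to at most $L$. The squared error is therefore at most $\ell^2\sum o_{ik}^2\le\ell^2\cdot L\ell^\alpha\cdot L/\ell$.
\end{proof}

\subsection{Approximation of History Dependent Operators}
\label{subsec:approx}
Lemma \ref{lem:rep} shows that kernels with the same gap can share one state. Lemma \ref{lem:corners} shows that large gaps can be stored exactly when the variation is limited. Accordingly, for an integer $N\ge1$ we set
\[
\rho=\rho_N:=\min\{1,MN^{-1/p}\},\qquad\delta:=\rho/N .
\]
Let $\kappa^N$ be the right side of \eqref{eq:rep} with $w_r$ replaced by $w_{\delta\lceil r/\delta\rceil}$ for $0<r\le\rho$. Let $h^N$ be the operator \eqref{eq:h} with kernel $\kappa^N$. It is linear in $\mu$.

The state of $h^N$ consists of $\overline f,\underline f,w_\delta,\dots,w_{N\delta}$ and, if $\rho<1$, the function $r\mapsto w_r$ on $[\rho,1]$. All of these are updated from their current values and the input. By Lemma \ref{lem:corners}, the last item can be stored as a list of at most $N$ corners together with its end values.

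This item also has coordinates that depend continuously on $f$, namely the moments $\int_\rho^1r^kw_r\,dr$ for $0\le k\le2N+1$. Indeed, the difference of two such functions has at most $2N+1$ linear pieces, and so at most $2N+1$ sign changes. Some nonzero polynomial of degree at most $2N+1$ then has a nonnegative product with the difference. Equal moments therefore force the difference to vanish. Thus $h^N$ has at most $3N+4$ real states that are continuous in $f\in\mathcal F_{p,M}$, and only $N+2$ when $M=\infty$.

The error is governed by the modulus
\[
\omega(\delta):=\sup_{x\in\mathbb R}\Bigl(\int_x^{x+1}|\gamma(y+\delta)-\gamma(y)|^2dy\Bigr)^{1/2},
\]
which is nondecreasing and subadditive, and by the exponent
\[
\sigma:=\beta+\frac{\alpha+1}2 .
\]
Constants implied by $\lesssim$ and $\gtrsim$ depend only on $\alpha$, $\beta$ and $L$. Our main upper bound is the following.

\begin{theorem}
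\label{th:main}
Assume (H1) and (H2). For all $N\ge1$ and $f\in\mathcal F_{p,M}$,
\begin{equation}
\|(h^Nf)(t)-(hf)(t)\|_{P^*}\le\rho^{1/2}\omega(\rho/N)\le L\rho^{1/2}(\rho/N)^{(\alpha+1)/2}.
\label{eq:main1}
\end{equation}
If $\beta\ge0$ and $\mu\in\mathcal A_2^\beta$, then for all $j\ge0$,
\begin{equation}
|(h^Nf)(t)\circ\Pi_j\mu-(hf)(t)\circ\mu|\lesssim\bigl(\varepsilon_N+2^{-\sigma j}\bigr)\|\mu\|_\beta,
\label{eq:main2}
\end{equation}
where
\[
\varepsilon_N=\rho^{\min\{\sigma+1/2,\,2\}}N^{-\min\{\sigma,\,1\}}\times
\begin{cases}
\sqrt{\log(2N)}&\text{if }\sigma=1,\\
\sqrt{\log(2/\rho)}&\text{if }\sigma=3/2,\\
1&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}
For $x_0\le x_1$ and $d\ge0$ we have
\begin{equation}
\int_{x_0}^{x_1}|\gamma(y+d)-\gamma(y)|\,dy=\int_0^d\bigl(\gamma(x_1+y)-\gamma(x_0+y)\bigr)dy\le Ld\,(x_1-x_0)^\alpha .
\label{eq:shift}
\end{equation}
In particular, $\omega(\delta)^2\le L\delta^\alpha\cdot L\delta$. Put $e=\kappa^N-\kappa$. It vanishes for $r>\rho$. For each fixed $r\le\rho$ it is either zero or of the form $\gamma(w'-c)-\gamma(w-c)$ with $|w'-w|\le\delta$, by \eqref{eq:lip}. Integration in $c$ and then in $r$ gives $\|e\|^2\le\rho\,\omega(\delta)^2$, which proves \eqref{eq:main1}.

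To prove \eqref{eq:main2}, write the error as
\[
(\kappa^N,\Pi_j\mu)-(\kappa,\mu)=(e,\Pi_j\mu)-(\kappa-\Pi_j\kappa,\mu-\Pi_j\mu).
\]
The last term is at most $L2^{-\sigma j}\|\mu\|_\beta$ in absolute value, by Lemma \ref{lem:quad} and \eqref{eq:JB}. By the Cauchy--Schwarz inequality,
\[
|(e,\Pi_j\mu)|\le Z^{1/2}\|\mu\|_\beta,\qquad Z:=\sum_{k\ge0}2^{-2\beta k}\|(\Pi_k-\Pi_{k-1})e\|^2 .
\]
It remains to show that $Z\lesssim\varepsilon_N^2$.

Let $\ell=2^{-k}$. Equation \eqref{eq:shift} gives $\|e\|_{L^1}\le L\rho\delta$. It also gives $\iint_T|e|\le L\delta\ell^\alpha\min\{\ell,\rho\}$ on every cell $T$ of level $k$. Since $T$ has area $\ell^2/2$,
\[
\|\Pi_ke\|^2\le\|\Pi_ke\|_{L^\infty}\|e\|_{L^1}\le2L^2\rho\,\delta^2\,2^{k(1-\alpha)}\min\{1,\rho2^k\}.
\]
We use this bound for $2^k\le1/\delta$. The remaining terms of $Z$ add up to at most $\delta^{2\beta}\|e\|^2$. As $1-\alpha-2\beta=2(1-\sigma)$, we obtain
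\[
Z\lesssim\rho\,\delta^2\sum_{2^k\le1/\delta}2^{2k(1-\sigma)}\min\{1,\rho2^k\}+\rho\,\delta^{2\sigma}.
\]
The final term equals $\rho^{2\sigma+1}N^{-2\sigma}\lesssim\varepsilon_N^2$. Splitting the sum at $2^k=1/\rho$ leaves two geometric sums. Up to a constant, their total is at most
\[
\begin{array}{ccccc}
\sigma<1&\sigma=1&1<\sigma<3/2&\sigma=3/2&\sigma>3/2\\ \hline
\rule{0pt}{12pt}\delta^{2\sigma-2}&\log(2N)&\rho^{2\sigma-2}&\rho\log(2/\rho)&\rho .
\end{array}
\]
Multiplication by $\rho\delta^2=\rho^3N^{-2}$ gives $\varepsilon_N^2$ in each case.
\end{proof}

The table in Section \ref{sec:intro} follows on taking $N=4^j$, and $\beta=\alpha+1$ in \eqref{eq:main2}. For all continuous inputs, the rate asserted in \eqref{eq:old2} is reached already with $\beta=(\alpha+1)/2$, which is half of the smoothness assumed there. For $p=1$ and fixed $M<\infty$, even $N=2^j$ gives the exponents $\alpha+\frac32$ and $\frac32(\alpha+1)$. In that case both asserted rates are exceeded with a number of states of the order of the square root of $4^j$. For the systems with several families of kernels in \cite{dbk}, the theorem applies to each family separately.

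\section{Optimality: Lower Bounds and Saturation}
\label{sec:lower}
A \emph{model with $n$ states} consists of a map $z$ from histories to $\mathbb R^n$ and an output $\hat y(f,\mu)=\Phi(z(f),\mu)$. The function $\Phi$ is arbitrary, and both maps may depend on $\gamma$. The model is \emph{continuous} on $\mathcal F_{p,M}$ if $z$ is continuous in the supremum norm on the histories of each fixed duration in that class. Its error is
\[
E_\beta:=\sup\bigl\{|\hat y(f,\mu)-(hf)(t)\circ\mu|:\ f\in\mathcal F_{p,M},\ \|\mu\|_\beta\le1\bigr\}.
\]

The worst case rates occur for the ridge function $\gamma_\alpha$ constructed in Appendix A. It satisfies (H1), rises from $0$ to $1$, and is locally constant outside a compact set $S\subset[0,1]$ such that
\begin{equation}
|\{x:\operatorname{dist}(x,S)\le2\ell\}|\lesssim\ell^{1-\alpha}\qquad\text{for }0<\ell\le1 .
\label{eq:S}
\end{equation}
The function $\gamma_1$ is the ramp $[x]_0^1$.

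\subsection{A Family of Test Inputs}
Fix $c_0\in\mathbb R$ and $d>0$. Let $\tau(r)=\frac12\operatorname{dist}(r,d\mathbb Z)$, and let $\Sigma_i$ be the strip $(i-1)d\le r\le id$ in $\Delta$. For an integer $i\ge1$ and $x\in[-1,1]$, the \emph{cycle} $(i,x)$ is the piecewise linear path of unit duration that takes the values
\[
c_0,\quad c_0+id/2,\quad c_0-id/2,\quad c_0+x\,id/2,\quad c_0
\]
at equally spaced times. We call $i$ its index. Nested cycles record independent signs in the strips.

\begin{lemma}
\label{lem:cycles}
Let $f$ be a concatenation of cycles. Suppose that one of them, $(i,x)$ with $x=\pm1$, is followed only by cycles of smaller index, and that the index $i-1$ occurs among these if $i>1$. Then at the final time
\[
\kappa(s,t,f)=\gamma(c_0+x\tau(r)-c)\qquad\text{on }\Sigma_i .
\]
\end{lemma}
\begin{proof}
The fourth value of the cycle $(i,x)$ is reached by a monotone move of length $id\ge r$. At that time $w_r=c_0+x(id-r)/2$. The values at the later breakpoints have extrema $c_0\pm(i-1)d/2$. The remaining projections therefore compose to the projection onto the interval with center $c_0$ and radius $(r-(i-1)d)/2$. Hence finally $w_r=c_0+x\tau(r)$, and the first case of Lemma \ref{lem:rep} applies.
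\end{proof}

\subsection{Projection of the Parameter and One Point Quadrature}
\begin{theorem}
\label{th:param}
Let $\gamma=\gamma_\alpha$ and $\beta\ge0$. For each $j$ there are a history $f$ of total variation $1$ and a nonzero $\mu\in V_{j+1}$ such that
\[
\Pi_j\mu=0,\qquad(hf)(t)\circ\mu\gtrsim2^{-\sigma j}\|\mu\|_\beta .
\]
Consequently, every model that depends on $\mu$ only through $\Pi_j\mu$ has $E_\beta\gtrsim2^{-\sigma j}$, whatever its number of states.
\end{theorem}
\begin{proof}
Let $f$ rise linearly from $x-1$ to $x$, so that $\kappa=\gamma(x-s_2)$ by Lemma \ref{lem:rep}. Put $\ell=2^{-j}$ and consider the cells of the form $T=v+\ell\Delta$. Their total area is at least $1/4$. The triangles $T'=v+(\ell/2)\Delta$ and $T''=T'+(0,\ell/2)$ are cells of level $j+1$ in $T$. Hence $\psi_T=1_{T'}-1_{T''}$ satisfies $\Pi_j\psi_T=0$. The function
\[
F(x):=\sum_T(\kappa,\psi_T)=\sum_T\iint_{T'}\bigl(\gamma(x-s_2)-\gamma(x-s_2-\ell/2)\bigr)ds
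\]
vanishes outside $[0,2]$, and its integral is $(\ell/2)\sum_T|T'|\ge\ell/32$. Choose $x$ with $F(x)\ge\ell/64$.

Let $\mu$ be the sum of the $\psi_T$ over those $T$ on which $\kappa$ is not constant. Then $(\kappa,\mu)=F(x)$. By \eqref{eq:S}, the support of $\mu$ has area $\lesssim\ell^{1-\alpha}$. Thus \eqref{eq:JB} gives $\|\mu\|_\beta\lesssim\ell^{(1-\alpha)/2-\beta}=\ell^{1-\sigma}$, which proves the first statement. A model that uses only $\Pi_j\mu$ has the same output for $\mu/\|\mu\|_\beta$ and its negative, which proves the second.
\end{proof}

The quadrature $h_j$ uses only $\Pi_j\mu$. By Theorem \ref{th:param} with $\beta=0$ and Lemma \ref{lem:quad}, its operator norm error for $\gamma_\alpha$ is exactly of order $2^{-(\alpha+1)j/2}$, for every choice of nodes. So \eqref{eq:old1} is false for each $\alpha$. By the uniform boundedness principle, it remains false if $C$ may depend on $\mu$.

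Assertion \eqref{eq:old2} fails even when the nodes are the centroids. Take $\gamma=\gamma_1$, which belongs to every $C^\alpha$, together with $\mu=1$, $c_0=1$ and $d=2^{-j}/3$. Apply the cycles $(1/d,1),\dots,(1,1)$. Lemma \ref{lem:cycles} gives $\kappa=1+\tau(r)-c$ on $\Delta$. The centroid rule integrates $1-c$ exactly, and $\tau$ vanishes at every centroid. The error is therefore $\iint_\Delta\tau(r)\,ds=d/16=2^{-j}/48$.

\subsection{Models with Continuous States}
\begin{theorem}
\label{th:states}
Consider a model with $n\ge1$ states that is continuous on $\mathcal F_{p,M}$, and let $\rho_n=\min\{1,Mn^{-1/p}\}$. For every $\gamma$ that satisfies (H1),
\begin{equation}
E_0\ge2^{-12}\rho_n^{1/2}\,\omega(\rho_n/n).
\label{eq:low1}
\end{equation}
For $\gamma=\gamma_\alpha$ and every $\beta\ge0$,
\begin{equation}
E_\beta\gtrsim\rho_n^{1/2}(\rho_n/n)^\sigma .
\label{eq:low2}
\end{equation}
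\end{theorem}
\begin{proof}
Write $\rho=\rho_n$, and choose $d=2^{-k}$ with $\rho/(32n)<d\le\rho/(16n)$. The following construction works for any $c_0$. For $x\in[-1,1]^{2n}$, let $f_x$ consist of the cycles $(2n,x_{2n}),\dots,(1,x_1)$. The range of $f_x$ has length $2nd\le\rho/8$, and its total variation is at most $6n\cdot2nd$. Every sum of $p$th powers of its increments is thus at most $6n(\rho/8)^p\le M^p$. So $f_x\in\mathcal F_{p,M}$.

For $\xi$ in the unit sphere of $\mathbb R^{n+1}$, let $\pi_\xi(i)=\sum_{l=0}^n\xi_l\,i^l$. This polynomial has at most $n$ zeros. Hence the $(n+1)$st smallest of $|\pi_\xi(1)|,\dots,|\pi_\xi(2n)|$ is a positive continuous function of $\xi$. Let $\lambda>0$ be its minimum, and set $x_i(\xi)=[\pi_\xi(i)/\lambda]_{-1}^1$. The map $\xi\mapsto x(\xi)$ is odd and continuous, and at least $n$ coordinates of $x(\xi)$ equal $\pm1$.

By the Borsuk--Ulam theorem, a continuous map from this sphere to $\mathbb R^n$ agrees at some pair of antipodal points. Thus $z(f_x)=z(f_{-x})$ for some $x=x(\xi)$. With $e=\kappa(\cdot,t,f_x)-\kappa(\cdot,t,f_{-x})$, it follows that
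\begin{equation}
|(e,\mu)|\le2E_\beta\|\mu\|_\beta\qquad\text{for all nonzero }\mu\in\mathcal A_2^\beta .
\label{eq:collision}
\end{equation}
Select $n$ indices with $x_i=\pm1$. On their strips, Lemma \ref{lem:cycles} gives
\[
x_ie=\gamma(c_0+\tau(r)-c)-\gamma(c_0-\tau(r)-c)\ge0 .
\]
On the middle half of each strip we have $\tau(r)\ge d/8$. These gaps have total length $nd/2\ge\rho/64$. They are at most $1/8$, so for each of them $\Delta$ contains all $c\in[1/4,3/4]$. At these points
\begin{equation}
|e|\ge\varphi(c_0-c),\qquad\varphi(y):=\gamma(y+d/8)-\gamma(y-d/8).
\label{eq:phi}
\end{equation}

To prove \eqref{eq:low1}, choose $c_0$ so that $\int_{1/4}^{3/4}\varphi(c_0-c)^2dc\ge\omega(d/4)^2/4$. This is possible by the definition of $\omega$. Then $\|e\|\ge\rho^{1/2}\omega(d/4)/16$. Since $\omega(\rho/n)\le128\,\omega(d/4)$, the claim follows from \eqref{eq:collision}.

To prove \eqref{eq:low2}, note that $\varphi$ now has integral $d/4$ and is supported in an interval of length $3/2$. We can therefore choose $c_0$ so that $\int_{1/4}^{3/4}\varphi(c_0-c)\,dc\ge d/12$. Each strip is a union of cells of level $k$. In a selected strip $\Sigma_i$, put $\mu=x_i$ on the cells where $e$ does not vanish identically. Put $\mu=0$ everywhere else. By \eqref{eq:phi}, $(e,\mu)\ge\rho d/768$. On the support of $\mu$ we have $r\le\rho$ and $\operatorname{dist}(c_0-c,S)\le2d$. Hence \eqref{eq:S} and \eqref{eq:JB} give $\|\mu\|_\beta\lesssim\rho^{1/2}d^{1-\sigma}$, and \eqref{eq:collision} yields $E_\beta\gtrsim\rho^{1/2}d^\sigma$.
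\end{proof}

\begin{corollary}
Assume (H1) and (H2), and let $n\ge7$. The infimum of $E_0$ over all models with $n$ states that are continuous on $\mathcal F_{p,M}$ lies between two absolute positive multiples of $\rho_n^{1/2}\omega(\rho_n/n)$. If $\gamma=\gamma_\alpha$, and either $\sigma<1$ or $\beta=0$, the infimum of $E_\beta$ is of exact order $\rho_n^{1/2}(\rho_n/n)^\sigma$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{th:states}. For the upper bounds, use $h^N$ with $N=\lfloor(n-4)/3\rfloor\ge n/9$. Then $\rho_N\le9\rho_n$ and $\omega(\rho_N/N)\le81\,\omega(\rho_n/n)$. Apply \eqref{eq:main1}, or \eqref{eq:main2} with $j\to\infty$.
\end{proof}

\subsection{Saturation for Stable Models}
When $M=\infty$, the rate $\varepsilon_N$ in Theorem \ref{th:main} stops improving at $1/N$, however smooth $\mu$ may be. Theorem \ref{th:states} does not explain this. The obstruction is that a recursive model can be made to repeat a small mistake many times.

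Fix $\mu$, write $\hat y(f)=\hat y(f,\mu)$, and let $fv$ denote the history $f$ continued by the path $v$. Let $I$ be an interval, $\Lambda\ge1$ and $0<\zeta\le1$. A model is \emph{$(\Lambda,\zeta)$-stable on $I$} if, for histories and paths with values in $I$, its states lie in the unit ball of some norm $|\cdot|_*$ on $\mathbb R^n$, and
\begin{equation}
|\hat y(fv)-\hat y(f'v)|\le\Lambda\,|z(f)-z(f')|_*^\zeta
\label{eq:stable}
\end{equation}
whenever $f$ and $f'$ end at the value where $v$ begins. The path $v$ may be empty. The histories may have different durations, so the condition includes time invariance. Continuity of $z$ is not required.

For $M=\infty$, the model $h^N$ is stable on each bounded $I$, with $\zeta=\min\{\alpha,1/2\}$ and with $\Lambda$ independent of $N$. Its states are bounded in the maximum norm, and a common continuation does not increase their distance in that norm. States at distance $\epsilon$ give bounded kernels that differ by at most $L\epsilon^\alpha$ outside a set of area at most $2\epsilon$.

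\begin{theorem}
\label{th:sat}
Let $\gamma$ satisfy (H1) and be nonconstant, let $\mu\in P$ be nonzero, and let $0<\zeta\le1$. There are a compact interval $I$ and a constant $C$, depending only on $\gamma$, $\mu$ and $\zeta$, such that every model with $n\ge1$ states that is $(\Lambda,\zeta)$-stable on $I$ satisfies
\[
E:=\sup_f|\hat y(f)-(hf)(t)\circ\mu|\ge\frac1{Cn\log(2n\Lambda)} .
\]
The supremum is over histories of all durations with values in $I$.
\end{theorem}
\begin{proof}
\emph{Step 1: many strips affect the output.} Extend $\mu$ by zero, and set $\nu(r,w)=\int\mu(r,w-x)\,d\gamma(x)$ in the coordinates $(r,c)$. Since $d\gamma$ is a finite measure, $\nu\in L^2([0,1]\times\mathbb R)$. If $\mu(r,\cdot)\ne0$, its Fourier transform is a nonzero entire function. The transform of $d\gamma$ does not vanish near the origin. Hence $\nu\ne0$. Choose a compact interval $I_0$ and $0<\theta\le1$ such that $|\nu|>4\theta$ on a subset of $[0,1]\times I_0$ of measure greater than $\theta|I_0|$. Put $I=I_0+[-\frac12,\frac12]$.

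Let $d=1/m$ for an integer $m$, and define
\[
y_i(x)=\iint_{\Sigma_i}\gamma(c_0+x\tau(r)-c)\,\mu\,ds,\qquad x=\pm1 .
\]
By Fubini's theorem, $y_i(1)-y_i(-1)$ is the integral of $\nu$ over the rhombus
\[
\{(r,w):(i-1)d\le r\le id,\ |w-c_0|\le\tau(r)\},
\]
which has area $d^2/4$. For $(i-1)d<r<id$, let $\nu_m(r,c_0)$ be the average of $\nu$ over this rhombus. The rhombus lies within distance $2d$ of $(r,c_0)$, so $\nu_m\to\nu$ almost everywhere by Lebesgue's differentiation theorem. For all large $m$, it follows that $|\nu_m|>4\theta$ on a subset of $[0,1]\times I_0$ of measure greater than $\theta|I_0|$. We can then choose $c_0\in I_0$ and indices $i_1<\dots<i_q$ such that
\begin{equation}
q\ge\theta m,\qquad|y_{i_k}(1)-y_{i_k}(-1)|\ge2\eta\quad\text{for all }k,\qquad\eta:=\frac\theta{2m^2}.
\label{eq:good}
\end{equation}

\emph{Step 2: rewriting the signs.} Let $U_k^+$ and $U_k^-$ be the two paths that consist of a cycle $(i_k,x)$, $x=\pm1$, followed by $(i_k-1,1),\dots,(1,1)$. We label them so that $U_k^+$ has the larger value of $y_{i_k}(x)$. Let $\mathcal U_k$ be the set of finite concatenations of the paths $U_l^\pm$ with $l\le k$, including the empty one. Let $f_0$ consist of the cycles $(m,1),\dots,(1,1)$.

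In a history $f\in f_0\mathcal U_q$, the last cycle of each index $i$ satisfies the hypothesis of Lemma \ref{lem:cycles}. If $x_i$ is its sign, then
\begin{equation}
(hf)(t)\circ\mu=\sum_{i=1}^my_i(x_i),
\label{eq:sum}
\end{equation}
and $x_i=1$ unless $i$ is one of the $i_k$. A path $v\in\mathcal U_k$ that begins with $U_k^\pm$ determines $x_{i_1},\dots,x_{i_k}$, whatever precedes it. For such $v$ put $Y_k(v)=\sum_{l\le k}y_{i_l}(x_{i_l})$, and put $Y_0=0$.

On $f_0\mathcal U_q$ define the pseudometric
\[
D(f,f')=\sup_{v\in\mathcal U_q}|\hat y(fv)-\hat y(f'v)| .
\]
It satisfies $D(fv,f'v)\le D(f,f')$ for $v\in\mathcal U_q$. Let $K_k(f)$ be the largest size of a subset of $f\mathcal U_k$ whose pairwise distances exceed $\eta$. By \eqref{eq:stable}, the corresponding states are more than $(\eta/\Lambda)^{1/\zeta}$ apart. Comparison of volumes gives
\begin{equation}
K_k(f)\le\bigl(3(\Lambda/\eta)^{1/\zeta}\bigr)^n .
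\label{eq:pack}
\end{equation}

\emph{Step 3: each sign costs either memory or accuracy.} We prove the following claim by induction on $k\le q$. For each $f\in f_0\mathcal U_q$ there are an integer $g\ge0$ and paths $v,v'\in\mathcal U_k$, each beginning with $U_k^+$ or $U_k^-$ if $k\ge1$, such that
\begin{equation}
K_k(f)\ge2^{k-g},\qquad D(fv,fv')\le g\eta,\qquad Y_k(v)-Y_k(v')\ge2g\eta .
\label{eq:claim}
\end{equation}
For $k=0$, take $g=0$ and empty paths. For $k\ge1$ there are two cases.

Suppose first that there are $v^+,v^-\in\mathcal U_{k-1}$ for which $f^\pm:=fU_k^\pm v^\pm$ satisfy $D(f^+,f^-)\le\eta$. Apply the induction hypothesis to $f^+$ to obtain $g,v,v'$. Then
\begin{align*}
K_k(f)&\ge K_{k-1}(f^+)\ge2^{k-(g+1)},\\
D(f^+v,f^-v')&\le D(f^+v,f^+v')+D(f^+v',f^-v')\le(g+1)\eta,\\
Y_k(U_k^+v^+v)-Y_k(U_k^-v^-v')&\ge2\eta+Y_{k-1}(v)-Y_{k-1}(v')\ge2(g+1)\eta .
\end{align*}
So \eqref{eq:claim} holds with $g+1$ and the paths $U_k^+v^+v$ and $U_k^-v^-v'$.

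Otherwise, every history in $fU_k^+\mathcal U_{k-1}$ is at distance greater than $\eta$ from every history in $fU_k^-\mathcal U_{k-1}$. Hence
\[
K_k(f)\ge K_{k-1}(fU_k^+)+K_{k-1}(fU_k^-).
\]
Let $U\in\{U_k^+,U_k^-\}$ give the smaller of the two terms. Apply the induction hypothesis to $fU$ to obtain $g,v,v'$. Then $K_k(f)\ge2\cdot2^{k-1-g}$, and \eqref{eq:claim} holds with $g$ and the paths $Uv$ and $Uv'$. This proves the claim.

\emph{Step 4: choice of $m$.} Take $k=q$ and $f=f_0$. By \eqref{eq:sum} and \eqref{eq:claim}, the true outputs for $f_0v$ and $f_0v'$ differ by at least $2g\eta$. The model outputs differ by at most $g\eta$. Together with \eqref{eq:good} and \eqref{eq:pack}, this gives
\[
2E\ge g\eta\ge\bigl(q-\log_2K_q(f_0)\bigr)\eta\ge\bigl(\theta m-C_1n\log(2m\Lambda)\bigr)\frac\theta{2m^2},
\]
where $C_1$ depends only on $\theta$ and $\zeta$. Let $m=\lceil C_2n\log(2n\Lambda)\rceil$ with $C_2\ge2$. Then $\log(2m\Lambda)\le\log(2C_2)+2\log(2n\Lambda)$. For $C_2$ large enough, independently of $n$ and $\Lambda$, Step 1 applies and $C_1n\log(2m\Lambda)\le\theta m/2$. We conclude that $E\ge\theta^2/(8m)$.
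\end{proof}

Suppose that $\gamma$ is nonconstant and that $\mu\in\mathcal A_2^\beta$ is nonzero, with $\beta>(1-\alpha)/2$. For $M=\infty$, Theorem \ref{th:main} with $j\to\infty$ gives the error $O(1/N)$. By Theorem \ref{th:sat}, this is optimal up to a logarithm among models with fixed stability constants, for that particular pair $(\gamma,\mu)$.

\section{Online Identification}
\label{sec:ident}
For $M=\infty$ the bounds in Theorem \ref{th:main} hold for all time, so they can be combined with the dead zone update law of Peterson and Narendra \cite{pn}. The Lyapunov argument below is the standard one. Our contribution to it is the size of the dead zone.

Let $X$ solve \eqref{eq:plant} on $[0,\infty)$, with $u$ continuous, $|b(X(t))|\le\bar b$ for some $\bar b>0$, and $\mu\in\mathcal A_2^\beta$. Assume that a bound $\bar\mu>0$ on $\|\mu\|_\beta$ is known. Take $M=\infty$ and set $\epsilon=C(\varepsilon_N+2^{-\sigma j})\bar\mu$, where $C$ is the constant in \eqref{eq:main2}. Let $G(t)$ be the restriction of $b(X(t))(h^Na(X))(t)$ to $V_j$. Let $\mathcal P>0$ solve $A^T\mathcal P+\mathcal PA=-\mathrm{Id}$, and define
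\[
|x|_{\mathcal P}=(x^T\mathcal Px)^{1/2},\qquad
\delta_0=2\|\mathcal P\|\,\|\mathcal P^{1/2}B\|\,\bar b\,\epsilon,\qquad
\chi(x)=\bigl(1-\delta_0/|x|_{\mathcal P}\bigr)_+,
\]
with $\chi(0)=0$. With $\tilde X=X-\hat X$ and $\hat\mu(t)\in V_j$, the estimator is
\begin{equation}
\dot{\hat X}=A\hat X+B(G\hat\mu+u),\qquad
\dot{\hat\mu}=\chi(\tilde X)\,G^*B^T\mathcal P\tilde X .
\label{eq:est}
\end{equation}

\begin{theorem}
\label{th:est}
Under these assumptions, \eqref{eq:est} has a unique solution on $[0,\infty)$ for every initial condition. The estimate $\hat\mu$ is bounded, and
\[
\limsup_{t\to\infty}|\tilde X(t)|_{\mathcal P}\le\delta_0=O\bigl(\varepsilon_N+2^{-\sigma j}\bigr).
\]
\end{theorem}
\begin{proof}
The operator $G$ is bounded and continuous in $t$, and $x\mapsto\chi(x)x$ is globally Lipschitz. This gives existence and uniqueness. Put $\tilde\mu=\Pi_j\mu-\hat\mu$. By Theorem \ref{th:main},
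\[
\dot{\tilde X}=A\tilde X+B(G\tilde\mu+e),\qquad|e(t)|\le\bar b\,\epsilon .
\]
Let $R=|\tilde X|_{\mathcal P}$ and $\mathcal V=(R-\delta_0)_+^2+\|\tilde\mu\|^2$. The derivative of $(R-\delta_0)_+^2$ is $\chi(\tilde X)$ times that of $R^2$. The terms that contain $\tilde\mu$ therefore cancel, and
\[
\dot{\mathcal V}=\chi(\tilde X)\bigl(-|\tilde X|^2+2\tilde X^T\mathcal PBe\bigr)
\le-\frac{\chi(\tilde X)R(R-\delta_0)}{\|\mathcal P\|}=-\frac{(R-\delta_0)_+^2}{\|\mathcal P\|}.
\]
Thus $\tilde X$, $\tilde\mu$ and $\dot{\tilde X}$ are bounded. The function $(R-\delta_0)_+^2$ is integrable and uniformly continuous, so it tends to zero by Barbalat's lemma \cite{khalil}.
\end{proof}

\section{Adaptive Control Synthesis}
When $X$ is a tracking error, the same bound is obtained by cancelling the estimated force. No sliding mode term is needed.

\begin{corollary}
Suppose that $|b|\le\bar b$ everywhere and $\|\mu\|_\beta\le\bar\mu$. In \eqref{eq:plant}, use the control $u=-G\hat\mu$ with $\dot{\hat\mu}=\chi(X)G^*B^T\mathcal PX$. Then, for every closed loop solution on $[0,\infty)$, the signals $X$, $\hat\mu$ and $u$ are bounded, and $\limsup_{t\to\infty}|X(t)|_{\mathcal P}\le\delta_0$.
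\end{corollary}
\begin{proof}
With this control, the pair $(\hat X,\hat\mu)=(0,\hat\mu)$ solves \eqref{eq:est}. Apply Theorem \ref{th:est} and its proof with $\tilde X=X$.
\end{proof}

\section{Results and Conclusion}
Under (H1) and (H2), the best operator norm error of a continuous model with $n\ge7$ states on $\mathcal F_{p,M}$ is of order $\rho_n^{1/2}\omega(\rho_n/n)$. It is attained by an explicit recursive model that is linear in the distributed parameter. In the worst case over $\alpha$-H\"older ridge functions, this order is $n^{-(\alpha+1)/2}$ for all continuous inputs and $n^{-(\alpha+3/2)}$ under a fixed bound on the total variation. The one point quadrature of \cite{dbk} has the worst case order $n^{-(\alpha+1)/4}$ in both settings. Over all continuous inputs, smoothness of the parameter improves the rate as far as $1/n$. Stable models cannot pass this rate by more than a logarithm unless $\gamma$ is constant or $\mu=0$.

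Some questions remain open. We have not closed the logarithmic gaps at $\sigma=1$, $\beta>0$, or in Theorem \ref{th:sat}. We do not know whether continuity can replace stability in that theorem. For $M<\infty$ and $\sigma>1$ we do not claim that $\varepsilon_N$ is optimal. Finally, our bounds count states and parameters. They do not count the arithmetic needed to integrate $\kappa^N$ over the cells.

\section*{Appendix A: An Extremal Ridge Function}
Start from $[0,1]$, and repeatedly replace each interval by its two end subintervals of relative length $2^{-1/\alpha}$. Stage $k$ consists of $2^k$ nonoverlapping intervals of length $2^{-k/\alpha}$. Let $S$ be the intersection of all stages. Let $\gamma_\alpha$ be the distribution function of the probability measure on $S$ that gives mass $2^{-k}$ to each interval of stage $k$. This is a Cantor function if $\alpha<1$, and the ramp if $\alpha=1$.

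Given $0<\ell\le1$, choose $k$ with $2^{-(k+1)/\alpha}<\ell\le2^{-k/\alpha}$. An interval of length $\ell$ meets at most three intervals of stage $k$, so its mass is at most $3\cdot2^{-k}\le6\ell^\alpha$. This proves (H1) with $L=6$. The points within distance $2\ell$ of $S$ form a set of measure at most $5\cdot2^k2^{-k/\alpha}\le5\cdot2^{1/\alpha}\ell^{1-\alpha}$, which proves \eqref{eq:S}.

\end{document}
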